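# No Winner Yet: Which Policies Obey the Exponential Accuracy–Entropy Law under GRPO

Claude

*Autonomous unpublished manuscript*

## Abstract

In the mean-field model of group relative policy optimization (GRPO), accuracy is a logistic or exponential function of correct-mode entropy whenever a certain slope is constant. We ask which policies have this property. When errors are much more diverse than correct solutions, we give an exact criterion. The logistic law with slope $\lambda$ holds asymptotically on a window of any fixed width if and only if the rescaled probability of a sampled correct mode converges, with its logarithmic moment, to the generalized arcsine law $\mathrm{Beta}(\frac{\lambda}{1+\lambda},\frac1{1+\lambda})$. On long windows the exponential law forces the same limit, even if errors are only comparably diverse. The leading mode then has vanishing probability, and the mode weights have a Zipf tail with exponent $1+\lambda$. The proof expresses Shannon entropy through past collision probabilities and shows that any arc of the entropy curve determines the surprisal distribution. We also construct a $K$-mode policy that follows $R=1-e^H/K$, with vanishing relative error in $1-R$, from any initial accuracy to $1-o(1)$.

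## 1 Introduction

Reinforcement learning with verifiable rewards often gains accuracy $R$ while losing entropy $H$. Cui et al. (2025) found that training curves are well fitted by $R=b-ae^H$. Anonymous (2026) studies this relation in a mean-field model of GRPO (Shao et al., 2024; Rad et al., 2026), in which a unique leading correct mode eventually takes all the mass. That work shows that the curve is nearly exponential or logistic on any window where a corresponding slope, called a hazard, is nearly constant.

This leaves a question about the policy: *what must the distribution over correct solutions look like for the hazard to be constant?* One might expect many answers, since a scalar curve on a short window says little about a distribution on arbitrarily many modes. For diverse errors, we show that each slope admits exactly one limiting distribution. That distribution has no dominant mode, so exponential entropy collapse and winner-take-all concentration belong to different stages of training.

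**Relation to prior work.** The flow and its reciprocal solution are due to Rad et al. (2026). Lochab et al. (2026) and d'Aliberti et al. (2026) also analyze concentration among correct modes. Anonymous (2026) derives the parametric accuracy–entropy curve and its non-exponential terminal behavior, and examines hazard flatness numerically. The closest explanation of the slope is by Liu (2026, Theorem 5). In a different model, an exponential tilt of a uniform policy, a power-law density of near-optimal fitness values is shown to be sufficient for an exponential law. Here all correct modes have equal reward, and we prove necessity without assuming any form for the policy.

The link between regular variation and generalized arcsine laws is classical in renewal theory, as the Dynkin–Lamperti theorem (Bingham et al., 1987, §8.6). Our step is to obtain such a law from a nonlinear condition on Shannon entropy. The comparison proof borrows the idea of a barrier that blows up at the boundary from Keller (1957) and Osserman (1957).

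**Contributions.**

- **We invert the entropy curve.** It controls collision entropy with an explicit error independent of the number of modes, and it determines the surprisal law (Section 3).
- **We characterize constant slopes.** They force a generalized arcsine law, a Zipf rank profile, and a vanishing leader (Section 4).
- **We identify initial policies that produce the law.** A smooth one-parameter family of solutions gives unit slope, and a Poisson kernel gives the exponential law over almost the whole trajectory (Section 5).

## 2 The collision flow and its past

Fix a prompt with $K$ correct and $M$ incorrect modes, each with its own logit. Let $p=1-R$ be the error probability, and let $y$ and $z$ be the conditional distributions on correct and incorrect modes. All probabilities are positive. With $s_2=\sum_jy_j^2$ and $t_2=\sum_mz_m^2$, the population GRPO flow in internal time $\tau$ is (Rad et al., 2026)

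$$\dot y_j=y_j(y_j-s_2),\qquad \dot z_m=z_m(t_2-z_m),\qquad \frac{d}{d\tau}\operatorname{logit}p=-(s_2+t_2). \tag{2.1}$$

Write $H=-\sum_jy_j\log y_j$ and $k=1/s_2$. Thus $k$ is the effective number of correct modes and $\log k$ is their Rényi-2 entropy. The ratio

$$\chi=t_2/s_2$$

compares the effective numbers of correct and incorrect modes. Small $\chi$ means diverse errors. Since $\dot s_2=2\sum_jy_j(y_j-s_2)^2$ and $\dot t_2=-2\sum_mz_m(z_m-t_2)^2$, the ratio $\chi$ never increases during training.

We describe a trajectory backward from its current state $y$. For $t\ge0$, set

$$y_j(t)=\frac{y_j}{(1+ty_j)A(t)},\qquad A(t)=\sum_j\frac{y_j}{1+ty_j},\qquad \omega=\frac1{A(t)}.$$

Differentiation shows that this solves (2.1) with $d\tau=-A\,dt$, and that $d\log\omega=-s_2\,d\tau$. The present is $\omega=1$, and larger $\omega$ lies further in the past. The logit hazard $\Lambda=d\operatorname{logit}p/dH$ is given by

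$$\frac{d\operatorname{logit}p}{d\log\omega}=1+\chi,\qquad \Lambda=\frac{1+\chi}{\omega H'(\omega)}. \tag{2.2}$$

For diverse errors, $\omega$ is therefore the ratio of past to present error odds.

The correct-block quantities depend only on the law of $W=y_J$, where $J\sim y$. To include limits with many modes, we call any positive random variable $W$ with $\mathbb E|\log W|<\infty$ a *profile*. Put $a=1/W$ and

$$A_m(t)=\mathbb E\frac{a}{(a+t)^m},\qquad A=A_1,\qquad B=A_2=-A'.$$

The function $A$ decreases from $1$ to $0$. Let $T(\omega)$ solve $A(T(\omega))=1/\omega$. At $t=T(\omega)$, define

$$k=\frac{A^2}{B},\qquad H=\log A+\frac1A\,\mathbb E\frac{a\log(a+t)}{a+t},\qquad \widetilde H=\log A+\frac1B\,\mathbb E\frac{a\log(a+t)}{(a+t)^2}. \tag{2.3}$$

These are finite for $\omega>1$, and $T'=k$. For a finite policy, $k$ and $H$ have their earlier meanings, and $\widetilde H=-\sum_j(y_j^2/s_2)\log y_j$.

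Rescaling $W$ shifts $\log k$, $H$, and $\widetilde H$ by a common constant. We remove that constant by defining the *entropy curve* and the *centered surprisal*

$$h_W(\omega)=H(\omega)-H(1),\qquad \xi_W=-\log W+\mathbb E\log W .$$

Wasserstein-1 convergence means convergence in distribution together with convergence of the first absolute moment.

## 3 From the entropy curve to the policy

Let $\bar k(\omega,v)$ be the average of $k$ over $[\omega,v]$. Shannon entropy turns out to be a function of these past averages.

**Proposition 3.1** (Entropy from past collision)**.** *For every profile, $k$ is nondecreasing, and $H$ is continuous, nondecreasing, and concave on $[1,\infty)$. For $\omega>1$, all three functions in (2.3) are real analytic, and*

$$H-\omega H'=\widetilde H\le\log k\le H, \tag{3.1}$$

$$H(\omega)=\int_\omega^\infty\log\bar k(\omega,v)\,\frac{\omega\,dv}{v^2}, \tag{3.2}$$

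$$\log k(\omega)=\widetilde H(\omega)+\int_\omega^\infty\Big(1-\frac{k(\omega)}{\bar k(\omega,v)}\Big)\frac{\omega^2\,dv}{v^2(v-\omega)}. \tag{3.3}$$

Appendix A gives the proof. The integrals involve the entire backward trajectory, including its formal continuation before training began. The next theorem shows that a finite window suffices, with no assumption on what precedes it.

**Theorem 3.2** (Comparison principle)**.** *For any profiles $W,W^*$ and any $1<\omega_0<S$,*

$$\Big|\log\frac{k(\omega_0)}{k^*(\omega_0)}\Big|\le\max_{[\omega_0,S]}\big|\widetilde H-\widetilde H^*\big|+\log\frac{S}{S-\omega_0}. \tag{3.4}$$

*If $\widetilde H=\widetilde H^*$ on an open interval, in particular if $H=H^*$ there, then $W$ and $W^*$ have the same law.*

**Proof.** Let $\delta$ be the maximum in (3.4), and let $\rho=k/k^*$. Choose $\omega\in[\omega_0,S)$ maximizing $\rho(v)(S-v)$ over $[\omega_0,S]$. For $\omega<v<S$,

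$$\frac{\bar k(\omega,v)}{\bar k^*(\omega,v)}\le\max_{[\omega,v]}\rho\le\rho(\omega)\frac{S-\omega}{S-v}.$$

Monotonicity gives $k^*(\omega)\le\bar k^*(\omega,v)$. Hence, for all $v>\omega$,

$$\frac{k^*(\omega)}{\bar k^*(\omega,v)}-\frac{k(\omega)}{\bar k(\omega,v)}\le\min\Big\{\frac{v-\omega}{S-\omega},\,1\Big\}.$$

Subtracting the two instances of (3.3) yields

$$\log\rho(\omega)\le\delta+\int_\omega^S\frac{\omega^2\,dv}{v^2(S-\omega)}+\int_S^\infty\frac{\omega^2\,dv}{v^2(v-\omega)}.$$

The integrals equal $\omega/S$ and $-\log(1-\omega/S)-\omega/S$. By the choice of $\omega$,

$$\rho(\omega_0)(1-\omega_0/S)\le\rho(\omega)(1-\omega/S)\le e^\delta .$$

Exchanging the profiles proves (3.4).

If $\widetilde H=\widetilde H^*$ on an interval, analyticity extends the equality to $(1,\infty)$. Letting $S\to\infty$ gives $k=k^*$. Since $T'=k$ and $T(1)=0$, we get $A=A^*$. Finally, $A$ is the Stieltjes transform of the measure $a\,\mathbb P(da)$, so it determines the law of $a$. □

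Fitted laws are only approximate, so we need a stable form of this uniqueness.

**Theorem 3.3** (Stability)**.** *Fix $S>1$, and let $W_n$ be profiles with curves $h_n$ and centered surprisals $\xi_n$.*

*(a) If $h_n$ converges pointwise to a finite function on $[1,S]$, then $\xi_n$ converges in distribution to a law that depends only on that function.*

*(b) For any profile $W$, we have $h_n\to h_W$ pointwise on $[1,S]$ if and only if $\xi_n\to\xi_W$ in Wasserstein-1. In that case $h_n\to h_W$ locally uniformly on $[1,\infty)$, and $H_n-\log k_n\to H_W-\log k_W$ at every $\omega>1$.*

**Proof sketch.** Concavity and (3.1) bound $\mathbb E|\xi_n|$, which gives subsequential limits. Shannon entropy need not pass to such a limit, because vanishing mass can carry entropy. The quantity $\widetilde H$ does pass to the limit, and Theorem 3.2 then identifies the law. Appendix B contains the full proof.

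## 4 Constant slopes and the arcsine law

For $\lambda>0$, put $\beta=\lambda/(1+\lambda)$. Let $Z_\lambda$ have the generalized arcsine density

$$\frac{\sin\pi\beta}{\pi}\,x^{\beta-1}(1-x)^{-\beta},\qquad 0<x<1 .$$

Its moments are $\beta(\beta+1)\cdots(\beta+m-1)/m!$, so the binomial series and analytic continuation give $A(t)=(1+t)^{-\beta}$. Thus $T(\omega)=\omega^{1/\beta}-1$ and $k(\omega)=\omega^{1/\lambda}/\beta$. Substituting $v=\omega u$ in (3.2) shows that $H-\log k$ is constant. Since $H(1)=-\mathbb E\log Z_\lambda$, we obtain

$$h_{Z_\lambda}(\omega)=\frac{\log\omega}{\lambda},\qquad H-\log k=\gamma_\lambda:=\psi(1)-\psi(\beta)+\log\beta, \tag{4.1}$$

where $\psi$ is the digamma function. Unit slope gives the ordinary arcsine law and $\gamma_1=\log2$.

Consider a sequence of finite trajectories of (2.1), with arbitrary sizes and initial conditions, and a compact time window in each. Let $w_n$ be the entropy lost in the $n$th window and $\bar\chi_n$ the value of $\chi$ at its start. Let $y^n$ be the correct block at its end, with centered surprisal $\xi_n$.

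We say that the *logistic law with slope $\lambda$* holds if there are $\epsilon_n\to0$ such that, between any two times in the $n$th window,

$$|\Delta\operatorname{logit}p-\lambda\,\Delta H|\le\epsilon_n(1+|\Delta H|). \tag{4.2}$$

The *exponential law*, corresponding to $1-R\propto e^{\lambda H}$, has $\log p$ in place of $\operatorname{logit}p$. Each condition holds if the relevant hazard tends uniformly to $\lambda$. It also holds if a line of slope $\lambda$ fits the transformed curve with vanishing uniform error.

**Theorem 4.1** (Arcsine rigidity)**.**

*(a) Suppose $\bar\chi_n\to0$ and $w_n$ stays between two positive constants. The logistic law with slope $\lambda$ holds if and only if*

$$\xi_n\to\xi_{Z_\lambda}\quad\text{in Wasserstein-1}. \tag{4.3}$$

*(b) Suppose $\sup_n\bar\chi_n<\infty$ and $w_n\to\infty$. If either the logistic or the exponential law holds with slope $\lambda$, then (4.3) holds.*

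**Proof sketch.** Part (a) combines (2.2), (4.1), and Theorem 3.3. In part (b), suppose $\chi$ does not tend to zero. Being monotone and bounded, it is then nearly constant on some subwindow. Theorem 3.3 forces $k$ to change by a definite factor there, which changes $\chi$ by at least that factor. See Appendix C.

**Corollary 4.2** (Shape of the policy)**.** *Under (4.3):*

*(a) The leader has vanishing share: $\max_jy^n_j\to0$.*

*(b) There are $N_n\to\infty$ and $c_n>0$ such that the weights, in decreasing order, satisfy*

$$y^n_{(\lceil uN_n\rceil)}\sim\frac{c_n}{1+u^{1+\lambda}}\qquad\text{for every }u>0 .$$

*(c) At every fixed $\omega>1$, Shannon entropy exceeds Rényi-2 entropy by $\gamma_\lambda+o(1)$.*

Along the flow, $1/y_j$ is an increasing affine function of $1/y_j(0)$. The rank exponent in (b) was therefore already present in the gaps between the initial reciprocal weights. At unit slope the exponent is $2$, and the entropy gap in (c) is one bit.

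The entropy gap also has a nonasymptotic form. If a finite trajectory satisfies $|(1+\chi)/\Lambda-1/\lambda|\le\delta$ on $[1,S]$, then at the end of that window

$$|H-\log k-\gamma_\lambda|\le\delta(1+\log S)+\log\frac S{S-1}. \tag{4.4}$$

**Derivation.** Rescale $Z_\lambda$ to match $H(1)$. By (2.2), the two functions $\omega H'$ differ by at most $\delta$, so the two entropies differ by at most $\delta\log S$. Apply (3.1) and (3.4), and let $\omega_0\downarrow1$.

**The bound on $\chi$ cannot be dropped.** Take $M=1$. Start with $n$ correct modes of weight $1/(2n)$ and $n2^n$ of weight $2^{-n}/(2n)$. For $\tau\le\sqrt n$, the inequality $\dot y_j\le y_j^2$ keeps all weights below $1/n$, so each changes by a factor $1+O(n^{-1/2})$. Therefore

$$-\dot H=\operatorname{Cov}_{j\sim y}(y_j,\log y_j)\to\frac{\log2}8,\qquad \Lambda\to\frac8{\log2},$$

uniformly on windows of diverging width. Yet the surprisal takes only two values.

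Such exceptions occur because the correct block barely moves. In general $\|\dot y\|_1\le2s_2$, so it travels at most $1/(1+\chi)$ in total variation per unit of log-odds gained.

## 5 Initial policies that produce the law

### 5.1 Continuous families of solutions

Place modes on a uniform grid in $[0,1]^d$, with initial weights proportional to a continuous, nonconstant $f>0$ with $\max f=1$. Let $g=1/f-1$. The flow passes through the states $y_j\propto1/(g(x_j)+\varepsilon)$ as $\varepsilon$ decreases from $1$. As the mesh vanishes, $H-\log K$ converges to the differential entropy $\mathcal H(\varepsilon)$ of

$$y^\varepsilon(x)=\frac1{G(\varepsilon)(g(x)+\varepsilon)},\qquad G(\varepsilon)=\int\frac{dx}{g(x)+\varepsilon}.$$

If also $\chi\to0$, the error odds are proportional to $1/G$, and the hazard is $\Lambda(\varepsilon)=-d\log G/d\mathcal H$. Let $V(s)$ be the volume of $\{g\le s\}$.

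**Proposition 5.1** (Initial conditions for a limiting slope)**.** *Fix $\lambda\in(0,\infty)$. As $\varepsilon\downarrow0$, we have $G(\varepsilon)\to\infty$ and $\Lambda(\varepsilon)\to\lambda$ if and only if*

$$V(s\varepsilon)/V(\varepsilon)\to s^{1/(1+\lambda)}\qquad\text{for every }s>0 .$$

The proof is in Appendix D.1. Taking $f(x)=1/(1+x^{1+\lambda})$, with sufficiently fine grids and large uniform incorrect blocks, realizes the hypotheses of Theorem 4.1 for every slope.

For smooth $f$ with a unique nondegenerate interior maximum, $V(s)\sim cs^{d/2}$. One-parameter families of this kind therefore give $\lambda=1$ with no tuning. For $d=2$ there is no finite positive limiting slope, and for $d\ge3$ the function $G$ stays bounded. The same integral sets the critical dimension of the spherical model (Berlin & Kac, 1952).

### 5.2 An exponential law from the start of training

The terminal asymptotic of Anonymous (2026) prevents an exponential law from holding all the way to $p=0$. The next result shows that the failure can be confined to a vanishing fraction of the entropy range.

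**Theorem 5.2** (Poisson-kernel solution)**.** *Let $M=K\ge2$, let $z(0)$ be uniform, and choose any initial accuracy $R_0\in(0,1)$. Take*

$$y_j(0)\propto\frac1{1-2\sqrt{R_0}\cos(2\pi j/K)+R_0},\qquad j=1,\dots,K .$$

*There is an absolute constant $C$ such that, whenever $p\ge1/K$,*

$$|\log(Kp)-H|\le Ce^{-Kp/2}\log K .$$

Thus $1-R=(1+O(K^{-2}\log K))\,e^H/K$ until $p=4\log K/K$. At that point only $\log\log K+O(1)$ nats remain.

**Proof sketch.** The correct block remains a discrete Poisson kernel with increasing radius $r$. Its entropy is close to $\log K+\log(1-r^2)$, and the choice $M=K$ keeps accuracy close to $r^2$. Appendix D.2 bounds both errors.

## 6 From mode entropy to token entropy

The slopes above are measured per nat of mode entropy. If modes are strings of common length $L$, the correct-block entropy per token is $H/L$. A fixed slope per token then corresponds to $\lambda$ of order $1/L$, and a direct estimate is available.

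Let $Q$ be the decreasing quantile function of the surprisal $\sigma=-\log W$. Define its upper-tail mean, or expected shortfall (Rockafellar & Uryasev, 2000), by

$$\mathrm{ES}(u)=\frac1u\int_0^uQ=\max\Big\{\frac{\mathbb E[\varphi\sigma]}u:\ 0\le\varphi\le1,\ \mathbb E\varphi=u\Big\}.$$

**Proposition 6.1** (Entropy as a tail mean)**.** *For every profile and every $\omega>1$,*

$$0\le\mathrm{ES}(1/\omega)-H(\omega)\le1+\log\omega .$$

**Derivation.** Put $t=T(\omega)$ and $\varphi=a/(a+t)$, so $\mathbb E\varphi=1/\omega$. By (2.3),

$$H+\log\omega=\omega\,\mathbb E[\varphi\sigma]-\omega\,\mathbb E[\varphi\log\varphi]=\log t+\omega\,\mathbb E[\varphi\log(1+a/t)].$$

Jensen's inequality bounds the middle expression by $\mathrm{ES}(1/\omega)+\log\omega$. For the other direction, use $\varphi\log(1+a/t)\ge\log^+(a/t)-\varphi$ and $\mathrm{ES}(1/\omega)\le\log t+\omega\,\mathbb E\log^+(a/t)$.

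Suppose $L\to\infty$ and $H(\omega)/L\to h_1+c^{-1}\log\omega$ on $[1,S]$. For diverse errors, this is the logistic law with slope $c$ per token. Differentiating the concave functions $u\,\mathrm{ES}(u)/L$ gives

$$Q(u)/L\to h_1-c^{-1}(1+\log u),\qquad 1/S<u<1.$$

Over this quantile range, per-token surprisal must follow a shifted exponential distribution with rate $c$.

## 7 Discussion

When errors are diverse, an accurate constant-slope fit constrains the whole distribution of correct solutions. The slope gives a rank exponent inherited from the initial policy and predicts the gap between Shannon and collision entropy. Inequality (4.4) turns that prediction into a test on a single prompt.

These results concern independent mode logits, population updates, and entropy conditioned on correctness. They do not show that neural policies are arcsine distributed, and they do not apply directly to batch-averaged logged entropy. Within the model, we obtain no convergence rate for the full surprisal law. We also do not classify bounded windows on which $\chi$ stays of order one.

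## A Exact entropy identities

We prove Proposition 3.1.

**Regularity.** The expectations in (2.3) are holomorphic for $\operatorname{Re}t>0$. Since $A'=-B<0$ on the positive axis, $T$, $k$, $H$, and $\widetilde H$ are real analytic for $\omega>1$. For $t\le1$ we have $|\log(a+t)|\le|\log a|+\log2$. Dominated convergence gives continuity of $H$ at $1$.

**Proof of (3.1).** Differentiating (2.3) gives $\frac d{dt}(AH)=-B\widetilde H$. Hence $d(AH)/dA=\widetilde H$, which is $H-\omega H'=\widetilde H$.

Put $x=1/(a+t)$ and $Y=x/A$. For $m=1,2$, let $\mathbb E_m$ denote expectation with density $ax^m/A_m$. Then

$$H=-\mathbb E_1\log Y,\qquad \mathbb E_1Y=1/k,\qquad \widetilde H=\mathbb E_2\log(1/Y),\qquad \mathbb E_2(1/Y)=k .$$

Jensen's inequality gives $\widetilde H\le\log k\le H$, and thus $H'\ge0$.

**Monotonicity and concavity.** Cauchy–Schwarz gives $D:=A_3/A_2-A_2/A_1\ge0$. Using $A_m'=-mA_{m+1}$,

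$$\frac{d\log k}{dt}=2D\ge0,\qquad \frac{d\widetilde H}{dt}=D+2\operatorname{Cov}_2(x,\log x)\ge0 .$$

Since $d\widetilde H/d\omega=-\omega H''$, the function $H$ is concave.

**Proof of (3.2).** For $u>0$,

$$\int_0^\infty\frac{\log s}{(u+s)^2}\,ds=\frac{\log u}u,\qquad \int_0^\infty\frac{|\log s|}{(u+s)^2}\,ds\le\frac{|\log u|+2}u .$$

Take $u=a+t$, multiply by $a$, and apply Fubini's theorem:

$$H(\omega)=-\log\omega+\omega\int_0^\infty B(t+s)\log s\,ds .$$

Substitute $t+s=T(v)$, for which

$$B(t+s)\,ds=v^{-2}dv,\qquad s=(v-\omega)\,\bar k(\omega,v). \tag{A.1}$$

The identity $\omega\int_\omega^\infty v^{-2}\log(v-\omega)\,dv=\log\omega$ now gives (3.2).

**Proof of (3.3).** Partial fractions give

$$\int_\varepsilon^\infty\frac{ds}{s(u+s)^2}=\frac1{u^2}\Big(\log\frac{u+\varepsilon}\varepsilon-\frac u{u+\varepsilon}\Big). \tag{A.2}$$

Take $u=a+t\ge t$, multiply by $a/B(t)$, and take expectations. Define $v_\varepsilon$ by $T(v_\varepsilon)=t+\varepsilon$. Using (A.1) and $1/B(t)=\omega^2k(\omega)$, as $\varepsilon\downarrow0$,

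$$\int_{v_\varepsilon}^\infty\frac{k(\omega)}{\bar k(\omega,v)}\frac{\omega^2\,dv}{v^2(v-\omega)}=\widetilde H+\log\omega-\log\varepsilon-1+o(1).$$

Equation (A.2) with $u=\omega$ also gives

$$\int_{v_\varepsilon}^\infty\frac{\omega^2\,dv}{v^2(v-\omega)}=\log\omega-\log(v_\varepsilon-\omega)-1+o(1).$$

Subtract the first equation from the second and use $\varepsilon/(v_\varepsilon-\omega)\to k(\omega)$. The resulting integrand is nonnegative, so monotone convergence proves (3.3). □

## B Stability of the surprisal law

We prove Theorem 3.3. Rescale so that $H_n(1)=0$. Then $h_n=H_n$ and $\xi_n=\log a_n$. Write

$$\frac{a\log(a+t)}{a+t}=\log^+a+\phi_t(a).$$

The function $\phi_t(a)$ is jointly continuous. It is bounded when $t$ ranges over a compact subset of $(0,\infty)$. Since $\mathbb E\log^+a_n=\frac12\mathbb E|\xi_n|$,

$$\frac{H_n(\omega)+\log\omega}\omega=\tfrac12\mathbb E|\xi_n|+\mathbb E\,\phi_{T_n(\omega)}(a_n). \tag{B.1}$$

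**Weak continuity.** Suppose $W_n$ converges in distribution to a profile $W_\infty$. Then $A_n\to A_\infty$ pointwise, and strict monotonicity gives $T_n(\omega)\to T_\infty(\omega)$ for $\omega>1$. The integrands defining $k$ and $\widetilde H$ have the same boundedness and continuity as $\phi$. Hence $k_n(\omega)$, $\widetilde H_n(\omega)$, and the last term of (B.1) converge to their values for $W_\infty$.

**Proof of (a).** Let $H_n\to h$ on $[1,S]$. Then $0\le H_n\le C$ there for some $C$. Concavity gives $H_n'(\omega)\le H_n(\omega)/(\omega-1)$, so (3.1) yields

$$-\frac C{\omega-1}\le\log k_n(\omega)\le C,\qquad 1<\omega\le S .$$

Therefore $T_n(S)=\int_1^Sk_n$ stays in a compact subset of $(0,\infty)$. Equation (B.1) at $\omega=S$ then bounds $\mathbb E|\xi_n|$. So $(\xi_n)$ is tight, and by Fatou's lemma every subsequential limit defines a profile $W_\infty$.

The function $h$ is concave, and $H_n'\to h'$ at each interior point where $h$ is differentiable. By weak continuity, $\widetilde H_\infty=h-\omega h'$ on this dense subset of $(1,S)$. All subsequential limits thus have the same $\widetilde H$ on $(1,S)$. Theorem 3.2 shows that they have the same law, determined by $h$.

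**Proof of (b).** Normalize $\mathbb E\log W=0$. If $H_n\to H_W$ on $[1,S]$, the preceding argument identifies the weak limit of $W_n$ as $W$. Either condition in (b) therefore implies weak convergence to $W$. Given that convergence, (B.1) shows that for each $\omega>1$,

$$H_n(\omega)-H_W(\omega)=\frac\omega2\big(\mathbb E|\xi_n|-\mathbb E|\xi_W|\big)+o(1).$$

This proves the equivalence and extends pointwise convergence to $[1,\infty)$. The convergence is locally uniform because the functions are monotone and the limit is continuous. Weak continuity gives the statement about $k_n$. □

## C Arcsine rigidity

Parameterize the $n$th window by $\omega\in[1,S_n]$. Moving the reference state to $\omega=v$ replaces $\omega$ by $\omega/v$.

**Proof of Theorem 4.1(a).** By (2.2), $\Delta\operatorname{logit}p=(1+o(1))\Delta\log\omega$ uniformly. Under (4.2), boundedness of $w_n$ gives $\lambda h_n(\omega)-\log\omega\to0$ uniformly on $[1,S_n]$. In particular $\log S_n=\lambda w_n+o(1)$, so the windows eventually contain a fixed interval $[1,S]$ with $S>1$. Theorem 3.3(b) and (4.1) give (4.3).

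Conversely, (4.3) gives $h_n\to\lambda^{-1}\log\omega$ locally uniformly. Since $h_n(S_n)=w_n$ is bounded, so is $S_n$. Condition (4.2) follows. □

**Proof of Theorem 4.1(b).** Under the exponential law, $\log p$ falls by a diverging amount while the first $w_n/2$ nats are lost. On the rest of the window, $\operatorname{logit}p-\log p\to0$ uniformly. Restricting to that part reduces the claim to the logistic case.

Let $\Theta=\sup_n\bar\chi_n$. By (2.2) and (4.2),

$$(1+\Theta)\log S_n\ge(\lambda-\epsilon_n)w_n-\epsilon_n\to\infty .$$

On any subinterval $[v,4v]$, the logit changes by at most $(1+\Theta)\log4$, so (4.2) bounds the entropy change as well. Uniformly over such subintervals and $u\in[1,4]$,

$$\lambda\big(H_n(uv)-H_n(v)\big)=\int_v^{uv}(1+\chi_n(\omega))\frac{d\omega}\omega+o(1). \tag{C.1}$$

We claim that $\chi_n(4)\to0$. Otherwise, along a subsequence, the nondecreasing function $\chi_n$ takes values in some $[c,\Theta]$ with $c>0$ throughout $[4,S_n]$. This interval contains a diverging number of intervals $[4^i,4^{i+1}]$. We can therefore choose one, $[v_n,4v_n]$, with $\chi_n(4v_n)/\chi_n(v_n)\to1$. Passing to a further subsequence, $\chi_n(v_n)\to\chi_*$.

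Both factors in $\chi=t_2k$ are nondecreasing in $\omega$, so $k_n(4v_n)/k_n(2v_n)\to1$. On the other hand, (C.1) shows that the curves with reference state $v_n$ converge on $[1,4]$ to that of $Z_{\lambda'}$, where $\lambda'=\lambda/(1+\chi_*)$. Theorem 3.3(b) then gives

$$k_n(4v_n)/k_n(2v_n)\to2^{1/\lambda'}>1,$$

a contradiction.

Thus $\chi_n(4)\to0$. Equation (C.1) with $v=1$ and Theorem 3.3(b) now give (4.3). □

**Proof of Corollary 4.2.** By (4.3), there are $c_n>0$ such that $U_n=y^n_J/c_n$ converges in distribution to $Z_\lambda$. The law of $U_n$ has an atom of mass at least $\max_jy_j^n$. Distribution functions converge uniformly when their limit is continuous, so this mass tends to zero. This proves (a) and implies $c_n\to0$.

For $0<x<1$,

$$c_n\,\#\{j:y_j^n\ge xc_n\}=\mathbb E[U_n^{-1};U_n\ge x]\to\mathbb E[Z_\lambda^{-1};Z_\lambda\ge x]=\frac{\sin\pi\beta}{\pi(1-\beta)}\Big(\frac1x-1\Big)^{1-\beta}. \tag{C.2}$$

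Set $N_n=\sin(\pi\beta)/(\pi(1-\beta)c_n)$. Inverting the continuous, strictly decreasing limit and using $1/(1-\beta)=1+\lambda$ proves (b). Part (c) follows from Theorem 3.3(b) and (4.1). □

## D Initial policies

### D.1 Proof of Proposition 5.1

A positive measurable function $F$ has *index $\alpha$* if $F(s\varepsilon)/F(\varepsilon)\to s^\alpha$ as $\varepsilon\downarrow0$ for all $s>0$. We use three facts about such functions (Bingham et al., 1987, §1.5):

- For each $\eta>0$, the ratio is at most $2\max(s^{\alpha+\eta},s^{\alpha-\eta})$ when $\varepsilon$ and $s\varepsilon$ are small enough (Potter's bound).
- If $\alpha>-1$, the integral of $F$ from $0$ has index $\alpha+1$.
- If $F$ is increasing and $\alpha>0$, its inverse has index $1/\alpha$.

Up to scale, the profile of $y^\varepsilon$ is $U_\varepsilon=\varepsilon/(g(X)+\varepsilon)\in(0,1]$, where $X\sim y^\varepsilon$. Its backward trajectory is $y^{(1+t)\varepsilon}$, and

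$$\mathbb E(1+tU_\varepsilon)^{-1}=G((1+t)\varepsilon)/G(\varepsilon). \tag{D.1}$$

This transform determines a law on $[0,1]$. By compactness, if $G$ has index $-\beta$, then $U_\varepsilon\to Z_\lambda$ in distribution.

*Sufficiency.* Suppose $V$ has index $1-\beta$. For $\nu>1-\beta$, Potter's bound and dominated convergence give

$$\int\frac{dx}{(g(x)+\varepsilon)^\nu}=\nu\int_0^\infty\frac{V(s)\,ds}{(s+\varepsilon)^{\nu+1}}\sim C_\nu V(\varepsilon)\varepsilon^{-\nu}\to\infty ,$$

with $C_\nu>0$. The range of $s$ bounded away from zero contributes only $O(1)$.

The case $\nu=1$ shows that $G\to\infty$ with index $-\beta$. The case $\nu=1-\beta/2$ bounds $\mathbb EU_\varepsilon^{-\beta/2}$, so $\log U_\varepsilon$ is uniformly integrable. The centered surprisals therefore converge in Wasserstein-1 to $\xi_{Z_\lambda}$.

Theorem 3.3(b) and concavity give $\omega h_{U_\varepsilon}'(\omega)\to1/\lambda$ at $\omega=2$. Since $G\to\infty$, every state is the point $\omega=2$ for a later reference state. Hence $\Lambda\to\lambda$.

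*Necessity.* If $G\to\infty$ and $\Lambda\to\lambda$, then $h_{U_\varepsilon}\to\lambda^{-1}\log\omega$. Let $E(o)$ be the inverse of $o=1/G(\varepsilon)$. By (D.1), the profile $U_\varepsilon$ has $T(\omega)=E(\omega o)/E(o)-1$. Theorem 3.3(b) gives, for $\omega_1,\omega_2>1$,

$$\frac{E'(\omega_2o)}{E'(\omega_1o)}=\frac{k(\omega_2)}{k(\omega_1)}\to\Big(\frac{\omega_2}{\omega_1}\Big)^{1/\lambda}\qquad(o\downarrow0).$$

So $E'$ has index $1/\lambda$, $E$ has index $1/\beta$, and $G$ has index $-\beta$. Thus $U_\varepsilon\to Z_\lambda$ in distribution. The integral in (C.2) finally gives

$$\frac{V(s\varepsilon)}{\varepsilon G(\varepsilon)}=\mathbb E\Big[U_\varepsilon^{-1};U_\varepsilon\ge\frac1{1+s}\Big]\to\frac{\sin\pi\beta}{\pi(1-\beta)}\,s^{1-\beta}.\qquad\square$$

### D.2 Proof of Theorem 5.2

Put $\theta_j=2\pi j/K$ and $X=(r+1/r)/2$ for $0<r<1$. Then $X-\cos\theta_j=|1-re^{i\theta_j}|^2/(2r)$. Factoring $1-r^K$ and summing the Fourier series of the Poisson kernel give

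$$\Pi:=\prod_j(X-\cos\theta_j)=\frac{(1-r^K)^2}{(2r)^K},\qquad G:=\sum_j\frac1{X-\cos\theta_j}=\frac{2Kr}{1-r^2}\,\frac{1+r^K}{1-r^K}.$$

The family $y_j=1/(G\,(X-\cos\theta_j))$ solves (2.1) with $d\tau=-d\log\Pi$ and $s_2\,d\tau=d\log G$. The radius increases from $r_0=\sqrt{R_0}$.

**Accuracy.** The incorrect block stays uniform, so $t_2=1/K$. The error odds are therefore proportional to $\Pi^{1/K}/G$. Matching the initial value gives

$$\frac p{1-p}=\frac{1-r^2}{r^2}\,\frac{\Psi(r)}{\Psi(r_0)},\qquad \Psi(r)=\frac{(1-r^K)^{1+2/K}}{1+r^K}.$$

Since $\Psi$ decreases, $p\le1-r^2$. For $p\ge1/K$, it follows that

$$r_0^K\le r^K\le e^{-Kp/2}\le e^{-1/2},\qquad K(1-r)\ge\tfrac12 .$$

As $\log p$ is 1-Lipschitz in $\operatorname{logit}p$, we obtain $\log p=\log(1-r^2)+O(r^K)$.

**Entropy.** Let $\hat y_m=\sum_jy_j\cos m\theta_j$. Expanding $\log|1-re^{i\theta}|^2$ gives

$$H=\log\frac K{1-r^2}+\log\frac{1+r^K}{1-r^K}-2\sum_{m\ge1}\frac{r^m}m\hat y_m .$$

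For $m\le K$, the Fourier series gives $\hat y_m=(r^m+r^{K-m})/(1+r^K)$, so $|\hat y_m-r^m|\le r^{K-m}$. For $m>K$, the difference is at most $2$. Replacing $\hat y_m$ by $r^m$ thus changes $H$ by at most

$$2r^K(1+\log K)+\frac{4r^K}{K(1-r)}=O(r^K\log K).$$

Since $-2\sum_mr^{2m}/m=2\log(1-r^2)$,

$$H=\log K+\log(1-r^2)+O(r^K\log K).$$

Combining the two estimates with $r^K\le e^{-Kp/2}$ proves the theorem. □
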